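# Lower bounds for quantum-inspired classical algorithms on Hermitian matrices: the reach and limits of communication complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mande and Shao prove lower bounds for quantum-inspired classical algorithms by distributing the rows of a matrix among players and counting communication. Their bounds are quadratic in the Frobenius norm, whereas the query complexity is now known to be quartic. We study how far their method can go for Hermitian matrices, where every off-diagonal entry appears in two rows.

Consider sampling from the solution of an $N\times N$ Hermitian linear system of constant condition number, with $O(\log N)$-bit entries and one row per player. The scaled condition number is then $\kappa_F=\Theta(\sqrt N)$. At total variation error $N^{-6}$, we prove that $\widetilde\Omega(\kappa_F^3)$ bits of communication are necessary. So at this accuracy a cubic quantum speedup survives arbitrary preprocessing of each row and each column into a table of polynomial size.

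We also show that $\widetilde O(\kappa_F^{3.84})$ bits suffice, at any constant or inverse-polynomial error. Hence no reduction in this model can reach the quartic bound for such systems. The same barrier applies to constant-time Hamiltonian simulation with $\|A\|\le1$ in dimension $O(\|A\|_F^2)$. It comes from an exact protocol for matrix-vector multiplication that uses $\widetilde O(N^{1.92})$ bits.

## 1 Introduction

Quantum-inspired classical algorithms, introduced by Tang [2] and developed in [3, 5], read a matrix through entry queries and length-squared samples. They are the standard classical benchmark for quantum linear algebra with QRAM. For a well-conditioned linear system, put $\kappa_F=\|A\|_F/\sigma_{\min}$. A quantum algorithm samples from the solution with $\widetilde O(\kappa_F)$ queries, and its cost is polylogarithmic in the inverse error [4]. At constant error, the classical algorithms use $\widetilde O(\kappa_F^4)$ queries [5].

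Building on [6], Mande and Shao [1] showed that these classical algorithms can be simulated in the coordinator model when the rows of $A$ are divided among players. They deduced quadratic lower bounds, and asked whether other hard communication problems would give more. A communication bound is stronger than a query bound, because it still holds when each player preprocesses her rows.

Chakrabarti, Herman, Kim and Ozgul [7] recently proved, by a direct argument, that $\widetilde\Omega(\kappa_F^4)$ queries are necessary. Their results include positive-definite systems and Hamiltonian evolution. Their bound does not allow preprocessing: the solution of their main linear system depends only on the row sums of a hidden matrix, so one stored word per row makes its cost quadratic. They also observe that $k$ players can solve a well-conditioned $N\times N$ system with $\widetilde O(kN)$ bits [7, Appendix B]. Any improvement of [1] by communication therefore needs many players.

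For Hermitian matrices, using many players creates a difficulty. The holder of row $i$ also knows column $i$, so the inputs overlap. The usual direct-sum arguments for the coordinator model, such as [8], need independent inputs. Overlap of this kind is known to help in graph sketching [9], and it is a known obstacle to lower bounds [10]. With one row per player, the best previous bounds we know of are $\Omega(N)$ and the trivial $\widetilde O(N^2)$. We improve both.

### 1.1 Main results

Table 1 summarises the results for linear systems.

| Model | Lower bound | Upper bound |
|---|---|---|
| Quantum queries | $\widetilde\Omega(\kappa_F)$ [7] | $\widetilde O(\kappa_F)$ [4] |
| Classical sampling and queries | $\widetilde\Omega(\kappa_F^4)$ [7] | $O(\kappa_F^4)$ |
| Communication, previously | $\widetilde\Omega(\kappa_F^2)$ [1, 6] | $\widetilde O(\kappa_F^4)$ |
| **Communication, this paper** | $\widetilde\Omega(\kappa_F^3)$ | $\widetilde O(\kappa_F^{3.84})$ |

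*Table 1. Sampling within error $N^{-6}$ from the solution of an invertible $N\times N$ Hermitian system with constant condition number and $O(\log N)$-bit entries. In the last two lines each player holds one row. The earlier lower bounds also hold at small constant error. Ours is proved only at inverse-polynomial error.*

**The method goes beyond quadratic.** Theorem 9 gives a lower bound of $\Omega(N^{3/2}/\sqrt{\log N})$ bits for real symmetric systems of condition number at most $3/2$, at error $N^{-6}$. Corollary 10 extends it to quantum-inspired algorithms that may also probe arbitrary polynomial-size tables computed from single rows or columns. Small error costs only logarithmic factors in the upper bounds of Table 1.

**The method stops short of quartic.** Theorem 5 computes $Ab,\dots,A^db$ exactly with $\widetilde O(d^2N^{1.92})$ bits, for every Hermitian $A$ and every partition of its rows. It applies to the positive-definite and Hamiltonian families of [7], which have dimension $N=O(\|A\|_F^2/\|A\|^2)$. These need $\widetilde\Omega(N^2)$ queries, so communication is polynomially cheaper than queries on them. This barrier does not cover non-Hermitian matrices, or matrices whose dimension is much larger than $\|A\|_F^2/\|A\|^2$.

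### 1.2 Summary of main ideas

Suppose that the coordinator holds $v$ and wants $Bv$, and that every row and every column of $B$ has its own player. It may seem that every row player must learn all of $v$. But suppose that players 1 and 2 receive numbers $P_1,P_2$ with $P_1-P_2=v_j$. Then
$$B_{1j}v_j=B_{1j}P_1+B_{2j}P_2-(B_{1j}+B_{2j})P_2 ,$$
and $B_{2j}v_j$ has a similar expression. The first two terms are known to the row players. For the last term, the column player need only report one sum in place of two entries. The same number $P_1$ can be reused for other columns by pairing row 1 with other rows.

We apply this identity in many directions of a Boolean cube at once. Every resulting term then either uses a small Hamming ball of values, and goes to a row player, or has low degree, and goes to a column player. Encoding a vector by a polynomial and recovering it from derivatives or finite differences comes from private information retrieval [11, 12]. Related splittings by degree appear in the simultaneous protocols of Babai, Gál, Kimmel and Lokam [13] and in the non-rigidity result of Alman and Williams [14]. The new step is to use the column players to cancel the remainder.

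The lower bound has to exclude such cancellations at cost well below $n^{3/2}$, where $B$ is $n\times n$. We isolate $\sqrt n$ rows whose players exchange few bits in total. Many vectors $v$ produce the same conversation with these rows. A Cauchy–Schwarz step over $v$, in the spirit of [15], then removes them. What remains factors over the columns, and each column player knows too little about a second vector $u$. This shows that the conditional law of $u^TBv$ is smooth.

Next we add logarithmically many independent copies. Smoothness then implies that a classical protocol cannot avoid one value of the sum while accepting the next. A sampler does exactly this when an amplitude vanishes. The passage from a sampler to a protocol with small acceptance probability follows Montanaro [16].

### 1.3 Outline of the paper

Section 2 fixes the models. Section 3 gives the protocol and its consequences, and Section 4 proves the lower bound. Section 5 lists open problems.

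## 2 Preliminaries

### 2.1 Quantum-inspired classical algorithms

For $x\ne0$, let $D_x$ be the distribution $D_x(i)=|x_i|^2/\|x\|^2$. Access $SQ(x)$ allows entry queries, a norm query and samples from $D_x$. Access $SQ(A)$ consists of $SQ$ access to every row of $A$ and to the vector of row norms.

To *sample from $x$ within error $\varepsilon$* is to output an index whose law is within total variation distance $\varepsilon$ of $D_x$. If $\|\tilde x-x\|\le\varepsilon\|x\|$ with $\varepsilon<1$, then $D_{\tilde x}$ is within distance $2\varepsilon$ of $D_x$ [2].

The real and imaginary parts of all input entries are integer multiples of $1/q$, of absolute value at most $q$. The notation $\widetilde O,\widetilde\Omega$ hides factors polylogarithmic in $N,q,1/\varepsilon$ and the condition number $\kappa$. An invertible $N\times N$ matrix satisfies $N\le\kappa_F^2\le\kappa^2N$.

### 2.2 Communication complexity

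In each round of the coordinator model, the coordinator sends a nonempty message to one player and receives a nonempty reply. A reply depends only on that player's input, the random coins and the earlier messages on her own channel. The cost is the worst-case total number of bits. We use two ways of distributing a matrix.

* In the **row model** of [1], the rows of an $N\times N$ matrix $A$ are divided among $k\le N$ players according to a public partition. We give $b$ to the coordinator. Collecting $b$ from the players would cost only $O(N\log q)$ further bits.
* In the **shared model**, each row and each column of a matrix $B$ has its own player.

If $A$ is Hermitian, the row model can run any shared-model protocol for $A$, since the holder of row $j$ can also act as the player for column $j$.

**Proposition 1** ([1, Section 3]). *In the row model, the coordinator can simulate $T$ calls to $SQ(A)$ and $SQ(b)$ with $O((T+k)\log(qN))$ bits.*

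A player's *local transcript* is the sequence of bits on her channel, each marked with its direction. We need two standard facts about deterministic protocols.

**(F1)** There are at most $8^{T+a}$ tuples of $a$ local transcripts of total length at most $T$. Indeed, with an end marker after each transcript, such a tuple is a word of length at most $T+a$ over five letters.

**(F2)** Call a player's input *consistent* with a local transcript if, given the messages recorded in it, she would send the replies recorded in it. This notion does not depend on the coordinator's input. Fix the coordinator's input and a transcript that can occur with it. That transcript occurs exactly when every player's input is consistent with her local transcript.

## 3 A subquadratic protocol

Let $1\le r\le D$. Given numbers $v_J$ indexed by the $r$-element sets $J\subseteq[D]$, define
$$P(x)=\sum_{J}v_J\prod_{a\in J}x_a,\qquad x\in\{0,1\}^D .$$
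For $y\in\{0,1\}^D$, let $C(y,J)$ be the subcube of points that agree with $y$ outside $J$, and put $\chi(y,J)=\prod_{a\in J}(2y_a-1)$. For $S\subseteq J$, let $x^{S,y}$ be the point obtained from $x$ by setting coordinate $a$ to $1-y_a$ for every $a\in S$.

**Lemma 2.** *For every $x\in C(y,J)$,*
$$\chi(y,J)\sum_{S\subseteq J}(-1)^{|S|}P(x^{S,y})=\begin{cases}v_J&\text{if }x=y,\\0&\text{otherwise.}\end{cases}$$

*Proof.* Consider the monomial of $P$ indexed by $J'$. If $J'\ne J$, some $a\in J$ lies outside $J'$, because the two sets have the same size. Pairing $S$ with $S\triangle\{a\}$ shows that this monomial contributes zero.

The monomial indexed by $J$ contributes $v_J\prod_{a\in J}(x_a+y_a-1)$ to the sum. A factor of this product is $0$ if $x_a\ne y_a$, and is $2y_a-1$ if $x_a=y_a$. ∎

**Theorem 3.** *Let $B$ be an $n\times n$ matrix in the shared model, and let the coordinator hold a vector $v$. Suppose all entries are Gaussian integers of at most $\beta$ bits. A deterministic protocol computes $Bv$ exactly with $O(n^{1.92}(\beta+\log n))$ bits.*

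*Proof.* Let $g$ be the least positive integer with $2^{15g}\ge n$. Put $D=15g$ and $r=5g$, so that $2^D=O(n)$. Add zero rows, and index the rows by $\{0,1\}^D$. Add zero columns, and divide the columns into $\lceil n/\binom Dr\rceil$ tiles of $\binom Dr$ columns each. The added rows and columns need no players.

Within a tile, index the columns by the $r$-element subsets of $[D]$, and form $P$ from the corresponding entries of $v$. By Lemma 2, the tile contributes to $(Bv)_y$ the amount
$$\sum_JB_{yJ}v_J=\sum_J\ \sum_{x\in C(y,J)}\ \sum_{S\subseteq J}\chi(y,J)(-1)^{|S|}B_{xJ}\,P(x^{S,y}).\tag{1}$$
We divide the terms of (1) into two classes.

*Terms with $|S|\le4g$.* For every tile, the coordinator sends row player $x$ the values of $P$ on the Hamming ball of radius $4g$ around $x$. The point $x^{S,y}$ lies in this ball. So she can evaluate every term of this class that involves her row.

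Such terms occur only for $y$ within distance $r$ of $x$. For each such $y$, she adds them over all $J$, all $S$ and all tiles, and returns the total.

*Terms with $|S|>4g$.* On $C(y,J)$, the function $x\mapsto P(x^{S,y})$ depends only on the coordinates in $J\setminus S$, and there are fewer than $g$ of them. It is therefore a linear combination of the monomials $\prod_{a\in T}x_a$ with $T\subseteq J$ and $|T|<g$. The coordinator knows the coefficients.

The player for column $J$ sends
$$\sum_{x\in C}B_{xJ}\prod_{a\in T}x_a$$
for every such $T$ and for each of the $2^{D-r}$ subcubes $C$ with free coordinates $J$. From these numbers the coordinator computes the sum of the terms in this class, for every $y$.

*Cost.* Let $h$ be the binary entropy function. We use $\sum_{j\le\lambda D}\binom Dj\le2^{h(\lambda)D}$ for $\lambda\le1/2$, and $\binom Dr\ge2^{h(1/3)D}/(D+1)$. Up to a factor $O(D)$, each message contains at most $2^{cD}$ numbers, with $c$ as follows.

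| Message | Exponent $c$ |
|---|---|
| To a row player | $1-h(1/3)+h(4/15)<0.9184$ |
| From a row player | $h(1/3)<0.9184$ |
| From a column player | $2/3+h(1/5)/3<0.9074$ |

Thus every player exchanges $O(n^{0.92})$ numbers. Each number is a signed sum of $n^{O(1)}$ terms, and each term is an input entry or a product of two input entries. So each number has $O(\beta+\log n)$ bits. ∎

**Remark 4.** The column players are essential. Suppose they are absent, and take $B$ and $v$ uniform with entries in $\{0,1\}$. The channel of each row player then carries a two-party protocol for an inner product. Its expected length is $\Omega(n)$ [17], so the total cost is $\Omega(n^2)$.

**Theorem 5.** *Let $A$ be an $N\times N$ Hermitian matrix in the row model, with any number of players, and let $0<\varepsilon<1/2$. Each of the following can be done deterministically.*

1. *The coordinator computes $Ab,\dots,A^db$ exactly with $O(d^2N^{1.92}\log(qN))$ bits.*
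2. *If $A$ is invertible with condition number at most $\kappa$, she computes $A^{-1}b$ to relative error $\varepsilon$ with $\widetilde O(\kappa^2N^{1.92})\le\widetilde O(\kappa^2\kappa_F^{3.84})$ bits.*
3. *If $\|A\|\le1$ and $t\ge0$, she computes $e^{iAt}b$ to relative error $\varepsilon$ with $\widetilde O((1+t)^2N^{1.92})$ bits.*

*In parts 2 and 3 she then has $SQ$ access to the approximation without further communication.*

*Proof.* For part 1, apply Theorem 3 to $qA$ and $q^{j+1}A^jb$ for $j=0,\dots,d-1$. All entries are Gaussian integers of $O(d\log(qN))$ bits.

For part 2, a scaled Chebyshev polynomial $R$ of degree $O(\kappa\log(\kappa/\varepsilon))$ satisfies $R(0)=1$ and $|R|\le\varepsilon/\kappa$ on $[\sigma_{\min}^2,\kappa^2\sigma_{\min}^2]$. Write $1-R(\lambda^2)=\lambda p(\lambda)$. The vector $p(A)b$ has residual $R(A^2)b$, of norm at most $\varepsilon\|b\|/\kappa$.

Use part 1 with $d=2\deg R$. The coordinator finds the vector $\tilde x$ of least residual in the span of $b,\dots,A^{d-1}b$. This span contains $p(A)b$, so
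$$\|\tilde x-A^{-1}b\|\le\frac{\varepsilon\|b\|}{\kappa\sigma_{\min}}\le\frac{\varepsilon\|b\|}{\|A\|}\le\varepsilon\|A^{-1}b\|.$$

For part 3, truncate the Taylor series at degree $O(t+\log(1/\varepsilon))$ and use part 1. ∎

A query lower bound obtained through Proposition 1 cannot exceed the communication complexity of the problem. For invertible Hermitian systems of polylogarithmic condition number, no choice of hard communication problem can therefore give more than $\widetilde O(\kappa_F^{3.84})$. Likewise, it cannot give more than $\widetilde O(\|A\|_F^{3.84})$ for Hamiltonian simulation with $\|A\|\le1$, polylogarithmic $t$ and $N=O(\|A\|_F^2)$.

## 4 A cubic lower bound

### 4.1 The hard problem

Let $n=s^2$, and let $m\le n$ be even. We take $m$ matrices $B^1,\dots,B^m\in\{0,1\}^{n\times n}$, called *blocks*. Each block is given in the shared model to its own $2n$ players. The coordinator holds $w=(u^\ell,v^\ell)_{\ell\le m}$, with $u^\ell,v^\ell\in\{0,1\}^n$. All bits are independent and uniform. Put
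$$Z=\sum_{\ell=1}^m(u^\ell)^TB^\ell v^\ell .$$

Fix a deterministic protocol, and let $\Pi$ be its transcript. Divide the rows of every block into $s$ *slabs* of $s$ rows each. A slab $I$ of block $\ell$ contributes
$$Y_I=(u^\ell_I)^TB^\ell_{I*}v^\ell\in\{0,\dots,sn\}$$
to $Z$. Let $p_I$ be the conditional law of $Y_I$ given $w$, $\Pi$ and all matrix entries outside $I$.

For $p:\mathbb Z\to\mathbb C$, write $\hat p(\theta)=\sum_ap(a)e^{ia\theta}$. We will show that $p_I$ usually has no high frequencies. The first lemma explains why this is useful.

**Lemma 6.** *There is an absolute constant $\theta_0\in(0,\pi/2)$ with the following property. Let $Y$ have law $p$ on $\{0,\dots,W\}$, and suppose that*
$$\int_{\theta_0\le|\theta|\le\pi}|\hat p(\theta)|\,d\theta\le\frac1{W+2}.\tag{2}$$
*Then $Y$ is distributed as $Y'+\eta\xi$, where $Y'$ is an integer, $\eta\in\{0,1\}$, $\Pr[\eta=1]\ge1/2$, and $\xi$ is a uniform bit independent of $(Y',\eta)$.*

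*Proof.* Fix a Schwartz function $\Phi$ whose Fourier transform $\hat\Phi$ is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Choose $\theta_0<\pi/2$ with $\theta_0\int|\Phi'|\le1/2$. For $a\in\mathbb Z$, put $\varphi(a)=\theta_0\Phi(\theta_0a)$. Poisson summation gives $\hat\varphi(\theta)=\hat\Phi(\theta/\theta_0)$ for $|\theta|\le\pi$.

Write $\nabla f(a)=f(a)-f(a-1)$. Then $\|\nabla\varphi\|_1\le1/2$. By Fourier inversion and (2),
$$\|p-p*\varphi\|_\infty\le\frac1{2\pi(W+2)}.$$
The function $\nabla p$ is supported on at most $W+2$ points. Hence
$$\|\nabla p\|_1\le\|p*\nabla\varphi\|_1+2(W+2)\|p-p*\varphi\|_\infty\le\frac12+\frac1\pi<1 .$$
It follows that $\sum_a\min(p(a),p(a+1))=1-\|\nabla p\|_1/2\ge1/2$.

The rest is the Bernoulli part decomposition of [18]. For each $a$, put mass $\min(p(a),p(a+1))$ on the uniform distribution over $\{a,a+1\}$. The resulting measure is at most $p$ everywhere and has total mass at least $1/2$. Take $\eta=1$ on this part of $p$ and $\eta=0$ on the remainder. ∎

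Define constants $\gamma\in(0,1/4)$ and $\delta>0$ by
$$2^{-4\gamma}=\frac{1+\cos(\theta_0/2)}2,\qquad\delta=\frac\gamma{200}.$$
Call a slab *quiet* in a transcript if both of the following hold:

* its $s$ row players exchange at most $\delta n$ bits in total;
* the $n$ column players of its block exchange at most $\delta sn$ bits in total.

**Lemma 7.** *For all sufficiently large $s$, every deterministic protocol, every slab $I$ and every $\theta$ with $\theta_0\le|\theta|\le\pi$,*
$$\mathbb E\big[\mathbf 1\{I\text{ is quiet}\}\,|\hat p_I(\theta)|\big]\le2^{-\delta s}.$$

*Proof.* Let $I$ lie in block $\ell$. Fix all matrix entries outside $I$. Fix all of $w$ except $u:=u^\ell_I\in\{0,1\}^s$ and $v:=v^\ell\in\{0,1\}^n$. We prove the bound for every such choice. Let $x$ be the slab, with columns $x_1,\dots,x_n\in\{0,1\}^s$. Then
$$Y_I=Y_v(x):=\sum_jv_j\langle u,x_j\rangle .$$

*Step 1: most vectors $u$ are generic.* A local transcript of column player $j$ determines a set of consistent values of $x_j$, which we identify with its indicator function. Call a local transcript *short* if it has length at most $16\delta s$. Let $\mathcal G_j$ be the family of indicators that arise from short transcripts. By (F1) and (F2), this family has at most $8^{16\delta s+1}$ members and does not depend on $u$ or $v$.

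For any $f:\{0,1\}^s\to\{0,1\}$, and independent uniform $y,y'\in\{0,1\}^s$,
$$\mathbb E_u\big|\mathbb E_yf(y)e^{i\theta\langle u,y\rangle}\big|^2\le\mathbb E_{y,y'}\prod_{a=1}^s\big|\mathbb E_{u_a}e^{i\theta u_a(y_a-y_a')}\big|=\Big(\frac{1+\cos(\theta/2)}2\Big)^s\le2^{-4\gamma s}.$$
Call $u$ *generic* if
$$\big|\mathbb E_y\,g(y)g'(y)e^{\pm i\theta\langle u,y\rangle}\big|\le2^{-\gamma s}\quad\text{for all }j\text{ and all }g,g'\in\mathcal G_j.\tag{3}$$
The two signs give the same absolute value. By Markov's inequality and a union bound, $u$ fails to be generic with probability at most
$$n\cdot8^{2(16\delta s+1)}\cdot2^{-2\gamma s}\le2^{-\gamma s}.$$
From now on, fix a generic $u$.

*Step 2: removing the row players.* For each $v$, let $\mathcal T_v$ be the set of transcripts that occur for some $x$ and in which $I$ is quiet. For $\sigma\in\mathcal T_v$, let $\tau(\sigma)$ be the tuple of local transcripts of the row players of $I$. By (F2),
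$$\mathbf 1\{\Pi=\sigma\}=F_{\tau(\sigma)}(x)\,G_\sigma(x),\qquad G_\sigma(x)=\prod_{j=1}^ng_{\sigma,j}(x_j).$$
Here $F_\tau$ indicates that the rows of $x$ are consistent with $\tau$, and $g_{\sigma,j}$ is the consistency indicator for column $j$. The function $F_\tau$ does not depend on $v$.

Suppose that $\sigma\ne\sigma'$ lie in $\mathcal T_v$ and have the same $\tau$. Consider the first message at which they differ. It is not sent by the coordinator, or by a player whose input we have fixed. It is not sent by a row player of $I$ either, because $\tau$ is the same. So it is sent by a column player $j$ of block $\ell$, and $g_{\sigma,j}g_{\sigma',j}=0$.

Consequently, for fixed $v$ and $\tau$, the functions $G_\sigma$ have disjoint supports. Also, $\sigma$ is determined by the local transcripts of the column players of block $\ell$. By (F1), there are at most $8^{\delta sn+n}$ choices of $\sigma$.

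Choose complex numbers $\omega_{v,\sigma}$ of modulus one such that $\omega_{v,\sigma}\mathbb E_x[F_{\tau(\sigma)}G_\sigma e^{i\theta Y_v}]\ge0$. Put
$$\psi_{v,\tau}(x)=e^{i\theta Y_v(x)}\sum_{\sigma\in\mathcal T_v:\ \tau(\sigma)=\tau}\omega_{v,\sigma}G_\sigma(x).$$
Disjointness gives $|\psi_{v,\tau}|\le1$. With norms and inner products taken over uniform $x$, Cauchy–Schwarz gives
$$
\begin{aligned}
\mathbb E_{v,x}\big[\mathbf 1\{I\text{ is quiet}\}|\hat p_I(\theta)|\big]
&=\mathbb E_v\sum_{\sigma\in\mathcal T_v}\big|\mathbb E_x[F_{\tau(\sigma)}G_\sigma e^{i\theta Y_v}]\big|\\
&=\sum_\tau\mathbb E_x\big[F_\tau\,\mathbb E_v\psi_{v,\tau}\big]\ \le\ \sum_\tau\big\|\mathbb E_v\psi_{v,\tau}\big\|_2 .
\end{aligned}\tag{4}
$$
By (F1), the last sum has at most $8^{\delta n+s}$ terms.

*Step 3: factoring over the columns.* We have
$$\|\mathbb E_v\psi_{v,\tau}\|_2^2=\mathbb E_{v,v'}\langle\psi_{v,\tau},\psi_{v',\tau}\rangle,$$
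where $v,v'$ are independent. By Hoeffding's inequality, they differ in fewer than $n/4$ positions with probability at most $e^{-n/8}$. In that case we bound the inner product by $1$. Otherwise we use
$$|\langle\psi_{v,\tau},\psi_{v',\tau}\rangle|\le\sum_{\sigma,\sigma'}\prod_{j=1}^n\Big|\mathbb E_y\,g_{\sigma,j}(y)\,g_{\sigma',j}(y)\,e^{i\theta(v_j-v_j')\langle u,y\rangle}\Big|,$$
where $\sigma\in\mathcal T_v$ and $\sigma'\in\mathcal T_{v'}$ both have row part $\tau$.

When $I$ is quiet, at most $n/16$ column players of its block have a local transcript that is not short. Hence at least $n/8$ indices $j$ satisfy $v_j\ne v_j'$ and are short in both $\sigma$ and $\sigma'$. Each of these factors is at most $2^{-\gamma s}$ by (3), and every other factor is at most $1$. The sum is therefore at most
$$8^{2(\delta sn+n)}\,2^{-\gamma sn/8}\le2^{-n}$$
for large $s$, because $6\delta<\gamma/8$.

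Since $\delta<1/800$, the right side of (4) is at most
$$8^{\delta n+s}\big(e^{-n/8}+2^{-n}\big)^{1/2}\le2^{-n/20}.$$
Adding the probability that $u$ is not generic gives $2^{-n/20}+2^{-\gamma s}\le2^{-\delta s}$. ∎

**Proposition 8.** *Let $s$ be sufficiently large. Suppose a randomised protocol has cost at most $\delta mn^{3/2}/2$ and ends with the coordinator accepting or rejecting. Then, for every integer $z$,*
$$\Pr[\text{accept},\,Z=z+1]\le m\Pr[\text{accept},\,Z=z]+(3/4)^{m/2}+2^{-\delta s/2}.$$

*Proof.* The inequality is preserved by averaging, so we may fix all random coins.

Call a slab *bad* if it is quiet and $p_I$ violates (2) with $W=sn$. By Lemma 7, Markov's inequality and a union bound, some slab is bad with probability at most
$$ms\cdot2\pi(sn+2)\,2^{-\delta s}\le2^{-\delta s/2}.$$

In every transcript, there are at least $m/2$ blocks whose players exchange at most $\delta n^{3/2}=\delta sn$ bits in total. Each such block has a slab whose row players exchange at most $\delta n$ of these bits, and that slab is quiet. By a fixed rule depending only on $\Pi$, select $m/2$ quiet slabs in distinct blocks.

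Condition on $w$, $\Pi$ and all entries outside the selected slabs. This determines whether the coordinator accepts. Distinct blocks have disjoint sets of players, so by (F2) the blocks are independent given $(w,\Pi)$. Thus the selected variables $Y_I$ are conditionally independent, with laws $p_I$, and these laws are determined by the conditioning.

Suppose that no selected slab is bad, and apply Lemma 6 to each of them. Conditionally, $Z$ is distributed as
$$Z'+\xi_1+\dots+\xi_M,$$
where the $\xi_a$ are independent uniform bits, independent of $(Z',M)$. Here $M$ is a sum of $m/2$ independent indicators, each equal to one with probability at least $1/2$. In particular, $\mathbb E\,2^{-M}\le(3/4)^{m/2}$.

For fixed $M$ and every integer $a$,
$$\Pr[\mathrm{Bin}(M,\tfrac12)=a+1]\le M\Pr[\mathrm{Bin}(M,\tfrac12)=a]+2^{-M}.$$
For $a\ge0$ this follows from $\binom M{a+1}\le M\binom Ma$. For $a<0$ the left side is at most $2^{-M}$. Hence, under the conditioning,
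$$\Pr[Z=z+1]\le m\Pr[Z=z]+(3/4)^{m/2}.$$
Average this over the accepting outcomes with no bad selected slab, and add the probability of a bad slab. ∎

### 4.2 Linear systems

**Theorem 9.** *For every sufficiently large $N$, there is a family of invertible real symmetric $N\times N$ systems $Ax=b$, with condition number at most $3/2$ and $q=N^2$, for which the following holds. In the row model with one row per player, every randomised protocol that samples from $A^{-1}b$ within error $N^{-6}$ on the whole family has cost*
$$\Omega\big(N^{3/2}/\sqrt{\log N}\big)=\widetilde\Omega(\kappa_F^3).$$

*Proof.* Put $m=2\lceil20\log_2N\rceil$, and let $n=s^2$ be the largest square with $mn\le N/5$. Then $mn^{3/2}=\Theta(N^{3/2}/\sqrt{\log N})$.

Take an input to the problem of Section 4.1. Let $B$ be the block-diagonal matrix formed from the $B^\ell$. Let $u$ and $v$ be the concatenations of the $u^\ell$ and the $v^\ell$, so that $Z=u^TBv$.

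Choose $z$ so that $z+1$ is a most likely value of $Z$, and put $\mu=\Pr[Z=z+1]$. Since $0\le Z\le mn^2$, we have $\mu\ge N^{-2}$ and $|z|\le N^2$. Also $\Pr[Z=z]\le\mu$.

We use a block-triangular system of the kind also used in [7]. With $\alpha=1/N$, set
$$L=\begin{pmatrix}I&0&0\\-\alpha B&I&0\\0&-\alpha u^T&1\end{pmatrix},\qquad c=\begin{pmatrix}v\\0\\-\alpha^2z\end{pmatrix}.$$
Forward substitution gives
$$L^{-1}c=\begin{pmatrix}v\\\alpha Bv\\\alpha^2(Z-z)\end{pmatrix}.$$
Now define
$$A=\begin{pmatrix}0&L&0\\L^T&0&0\\0&0&I\end{pmatrix},\qquad b=\begin{pmatrix}c\\0\\e_1\end{pmatrix},$$
where the last identity block brings the dimension up to $N$. Then $A^{-1}b=(0,L^{-1}c,e_1)$.

Since $\|L-I\|\le\alpha\max(n,\sqrt{mn})\le1/5$, all singular values of $A$ lie in $[4/5,6/5]$. So $\kappa\le3/2$ and $\kappa_F^2=\Theta(N)$. Moreover,
$$\|A^{-1}b\|^2\le\tfrac{25}{16}(mn+2)\le N.$$

Every row of $A$ that involves $B$ is determined by a single row or a single column of a single block. All other rows, and $b$, are determined by $w$, so the coordinator can simulate their players. A sampling protocol for $(A,b)$ therefore gives a protocol of no greater cost for the problem of Section 4.1.

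Let the coordinator accept when the sampled index is the one carrying $\alpha^2(Z-z)$. Its exact probability is zero when $Z=z$, and is at least $\alpha^4/N=N^{-5}$ when $Z=z+1$. Hence
$$\Pr[\text{accept},Z=z+1]\ge\mu(N^{-5}-N^{-6}),\qquad\Pr[\text{accept},Z=z]\le\mu N^{-6}.$$
If the cost were at most $\delta mn^{3/2}/2$, Proposition 8 would give
$$\mu\big(N^{-5}-(m+1)N^{-6}\big)\le(3/4)^{m/2}+2^{-\delta s/2}\le2N^{-8}.$$
For large $N$ the left side is at least $N^{-7}/2$, a contradiction. ∎

**Corollary 10.** *Suppose that each row and each column of $A$ is separately preprocessed, by an arbitrary function, into a table of $N^{O(1)}$ words of $O(\log N)$ bits. Let a classical algorithm probe these tables and call $SQ(A)$ and $SQ(b)$. If it samples from $A^{-1}b$ within error $N^{-6}$ on the family of Theorem 9, then in the worst case it makes*
$$\Omega\big(N^{3/2}/\log^{3/2}N\big)=\widetilde\Omega(\kappa_F^3)$$
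*probes and calls.*

*Proof.* Since $A$ is symmetric, player $i$ can build the tables of both row $i$ and column $i$. A probe costs $O(\log N)$ bits. By Proposition 1, an algorithm with $T$ probes and calls gives a protocol of cost $O((T+N)\log N)$. Now apply Theorem 9. ∎

The quantum algorithm of [4] solves the same task, at the same error, with $\widetilde O(\kappa_F)$ queries to the usual QRAM data structure.

## 5 Conclusions and open problems

For well-conditioned Hermitian systems at error $N^{-6}$, the communication exponent in $\kappa_F$ lies between $3$ and $3.84$. It is strictly larger than the exponent $2$ obtained in [1], and strictly smaller than the query exponent $4$. Three questions remain.

1. **What is the exact exponent?** Our lower bound needs a slab to have more rows than a column player has bits, while the whole slab communicates fewer than $n$ bits. These requirements meet at $\sqrt n$ bits per player. We do not know whether a protocol can match this.

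2. **Does a superquadratic lower bound hold at constant error?** Proposition 8 compares adjacent values of $Z$. Constant error appears to require control of $Z$ on the scale of its standard deviation.

3. **Does the barrier extend to dimension much larger than $\|A\|_F^2/\|A\|^2$?** Length-squared sampling produces a small submatrix, but Theorem 3 requires the players to know which indices were sampled. Telling each of them the whole sample would use up the saving.

## References

[1] N. S. Mande and C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. *Quantum* (2025). arXiv:2402.15686.

[2] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[3] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *J. ACM* 69 (2022).

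[4] S. Chakraborty, A. Gilyén and S. Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. ICALP 2019.

[5] A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024.

[6] A. Montanaro and C. Shao. Quantum communication complexity of linear regression. *ACM Trans. Comput. Theory* 16 (2024).

[7] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069 (2026).

[8] J. M. Phillips, E. Verbin and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA 2012.

[9] K. J. Ahn, S. Guha and A. McGregor. Analyzing graph structure via linear measurements. SODA 2012.

[10] A. Drucker, F. Kuhn and R. Oshman. On the power of the congested clique model. PODC 2014.

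[11] D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM J. Comput.* 37 (2007).

[12] A. Henzinger and S. Ragavan. Two-server private information retrieval in sublinear time and quasilinear space. Cryptology ePrint Archive (2025).

[13] L. Babai, A. Gál, P. G. Kimmel and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33 (2003).

[14] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[15] L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.* 45 (1992).

[16] A. Montanaro. Quantum states cannot be transmitted efficiently classically. *Quantum* 3, 154 (2019).

[17] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17 (1988).

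[18] B. Davis and D. McDonald. An elementary proof of the local central limit theorem. *J. Theoret. Probab.* 8 (1995).
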